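# Network-Independent Fixed Step-sizes over Random Networks: Impossibility, Heavy Tails, and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed undirected network, exact distributed gradient methods can be tuned from the cost functions alone. This paper determines when that remains possible over independent and identically distributed (i.i.d.) random networks. We study linear methods with fixed parameters and arbitrary finite memory, including gradient tracking, EXTRA and NIDS. We prove that every method in this class diverges exponentially, almost surely, on some undirected i.i.d. network. The local costs can be taken to be convex scalar quadratics with global condition number at most two. Gradient tracking fails even when all local Hessians are equal. Tuning to the network leaves a second obstruction: under independent link failures, the error on some such problem has a power-law tail however small the step-size is. Both obstructions disappear when a positive lower bound on every agent's curvature is known. For that case we give a variable sample-size algorithm with uncoordinated, network-independent step-sizes. It needs $\mathcal O\big(\frac{\kappa}{1-\rho}\ln\frac1\epsilon\big)$ iterations, where $\kappa$ is the local condition number and $1-\rho$ is the spectral gap. No network-independent method of the class improves this order.

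## I. Introduction

In distributed estimation, control and learning, agents minimize the average of their costs while talking only to their neighbors. Distributed gradient descent with a fixed step-size reaches only a neighborhood of the solution. EXTRA [2], gradient tracking [3], [4], NIDS [5] and exact diffusion [6] remove this bias with an auxiliary variable that learns the local gradient at the optimum.

Lei, Yi, Chen and Hong [1] extended exact convergence to sampled gradients and i.i.d. random networks by combining gradient tracking with growing sample sizes. Their step-sizes are fixed and may differ among agents. However, their analysis needs step-sizes of order $(1-\rho)^2/L$,ts where $L$ is the smoothness constant. The gap $1-\rho$ depends on the law of the entire network, which no agent observes. Network parameters also enter the tuning rules of [3], [8], [9] for switching graphs. *Can agents on a random network choose fixed step-sizes without knowing the network?*

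There is reason to expect so. On fixed undirected graphs, NIDS has network-independent step-sizes and needs $\mathcal O((\kappa+\frac1{1-\rho})\ln\frac1\epsilon)$ iterations [5]. Gradient tracking also has such step-sizes when the weight matrix is positive semidefinite [7]; see [10] for its exact worst-case rates. Moreover, on quadratics the expected iterates over an i.i.d. network equal the iterates over the fixed mean network.

The known positive answers use additional structure. Randomized ADMM stores variables for individual links [11]. The dual methods of [12] and the continuous-time passivity design of [13] use the strong convexity of every local cost. On the negative side, Wang and Elia [14] showed that link failures can produce Lévy flights in a particular averaging scheme once it loses mean-square stability. Heavy tails caused by multiplicative sampling noise are studied in [15], and high-probability bounds for gradient tracking on a fixed network are given in [16]. To our knowledge, no earlier result excludes network-independent tuning for a general class of methods on undirected i.i.d. networks.

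We answer the question for the class in Definition 1, which is modeled on the state-space form of [8].

- **Impossibility.** Every method of the class diverges almost surely on some undirected i.i.d. network, for a problem with convex local costs and a well-conditioned global cost. For gradient tracking this happens at every step-size, even with $\kappa=1$.
- **Heavy tails.** On every connected graph with at least three agents and independent link failures, there is a well-conditioned problem on which high moments of the error grow exponentially. This holds for any tuning, under a continuity condition that gradient methods satisfy.
- **Optimal rate.** If all local costs have a known strong convexity modulus, network-independent fixed step-sizes exist, even on directed networks. The best iteration complexity of such methods is $\Theta(\frac{\kappa}{1-\rho}\ln\frac1\epsilon)$. Safety on random networks thus turns the sum of $\kappa$ and $1/(1-\rho)$ into their product.

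The analysis rests on one number, the gain with which disagreement between neighbors drives the auxiliary variable. If this gain is much larger than some agent's curvature, a rarely active link overcorrects that agent. If it is zero, as in gradient tracking, the auxiliary variables relax too slowly to absorb the fluctuations of the network. The gain must therefore be nonzero and at most of the order of the smallest local curvature.

Section II defines the problem and the methods. Section III contains the negative results, and Section IV the optimal rate. Section V works out an example, and Section VI concludes. Proofs are in the appendices.

*Notations.* The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\mathbf e_i$ is the $i$th unit vector. A superscript $+$ denotes the value at the next time step. For matrices $\Phi(k)$, put $\Phi(k,l)=\Phi(k-1)\cdots\Phi(l)$, with $\Phi(l,l)=I$. A matrix is *stable* if its spectral radius is below one.

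## II. Problem Statement and Distributed Algorithms

### A. Problem formulation

A network of $n$ agents solves
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).$$
At time $k$, agent $i$ gives weight $a_{ij}(k)\ge0$ to the message of agent $j$.

**Assumption 1.** The matrices $A(k)=[a_{ij}(k)]$ are i.i.d., doubly stochastic and independent of the gradient samples. Moreover,
$$\rho^2:=\big\|\mathbb E[A(k)^TA(k)]-\mathbf 1\mathbf 1^T/n\big\|<1 .$$

The last condition holds if the diagonals are positive and the mean graph is strongly connected. We call the network *undirected* if Assumption 1 holds and each $A(k)$ is symmetric with diagonal entries at least $1/2$. Such matrices are positive semidefinite.

**Assumption 2.** Each $f_i$ is convex, and $\nabla f_i$ is $L_i$-Lipschitz with $L_i\le L$.

**Assumption 3.** At time $k$, agent $i$ averages $N(k)$ sampled gradients. Given the past, the average $\tilde g_i(k)$ has mean $\nabla f_i(x_i(k))$ and variance at most $\nu^2/N(k)$.

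Our counterexamples use exact gradients, so they apply to every sample-size schedule. Their costs are the scalar quadratics
$$f_i(x)=\tfrac{h_i}{2}(x-b_i)^2,\qquad 0<h_i\le L. \tag{1}$$
The minimizer $x^*$ of $F$ then satisfies $\sum_ih_i(b_i-x^*)=0$.

### B. Methods with fixed parameters

Agent $i$ holds a state $s_i(k)$ and an estimate $x_i(k)$. It sends a vector $w_i(k)$ and receives the weighted average of the messages, or equivalently
$$v_i(k)=\sum_ja_{ij}(k)\big(w_j(k)-w_i(k)\big).$$
States and messages may have any finite dimension. Only the behavior of a method on the costs (1) matters below.

**Definition 1.** Let $H\subset(0,L]$ contain $L$. A *fixed-parameter method for $H$* acts on a cost (1) with $h_i=h\in H$ by
$$s_i(k+1)=\Phi_h(k)s_i(k)+G_h(k)v_i(k),\quad w_i(k)=E_h(k)s_i(k),\quad x_i(k)=C_h(k)s_i(k), \tag{2}$$
up to additive offsets determined by the local cost and $k$. All coefficients, including the vectors below, have a common period $\tau\ge1$ in $k$. We require four properties.

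- **(M1) Rest.** For every $x\in\mathbb R$ there is a periodic trajectory with $v_i\equiv0$, estimate $x$ and message $x\,\omega(k)$, where $\omega(k)$ does not depend on the cost. This trajectory, called *rest at $x$*, is affine in $x$ with slope $r_h(k)$. An agent initialized at its own minimizer $b_i$ is at rest at $b_i$.
- **(M2) Tracker.** There are row vectors $\ell_h(k)$ and $\phi(k)$, the latter independent of $h$, such that
$$\ell_h(k+1)\Phi_h(k)=\ell_h(k),\qquad \ell_h(k+1)G_h(k)=\phi(k),\qquad \ell_h(k)r_h(k)=h .$$
- **(M3) An isolated agent settles.** The eigenvalue $1$ of $\Phi_h(\tau,0)$ is simple, and the others lie inside the unit circle.
- **(M4) Two agents can agree.** For some $a\in(0,\frac12]$, the matrices $\Psi(k)=\Phi_L(k)-aG_L(k)E_L(k)$ have a stable product $\Psi(\tau,0)$.

The *gain* of the method is $c=\max_k|\phi(k)\omega(k)|$.

Property (M1) makes the optimum an equilibrium for every graph. Property (M2) is the usual mechanism of exactness. Up to an offset, the tracker $\ell_hs_i$ equals the local gradient at rest, and its sum over the agents is conserved because $\sum_iv_i=0$. Property (M4) says that two agents of curvature $L$, joined by a fixed link of weight $a/2$, converge geometrically.

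The table lists examples with $\tau=1$. They start from $y=\nabla f(x)$ or $z=0$.

| Method | Message $w$ | Update | Tracker | $c$ |
|---|---|---|---|---|
| Gradient tracking [1], [3] | $(x,y)$ | $x^+=x+v^x-\alpha y$, $\ y^+=y+v^y+\nabla f(x^+)-\nabla f(x)$ | $\nabla f(x)-y$ | $0$ |
| EXTRA [2], primal-dual form | $x$ | $x^+=x+v-\alpha(\nabla f(x)-z)$, $\ z^+=z+\frac{v}{2\alpha}$ | $z$ | $\frac1{2\alpha}$ |
| NIDS, exact diffusion [5], [6] | $x-\alpha(\nabla f(x)-z)$ | $x^+=w+v$, $\ z^+=z+\frac v\alpha$ | $z$ | $\frac1\alpha$ |

In each row $\Phi_h$ has eigenvalues $1$ and $1-\alpha h$, so (M3) holds for $0<\alpha<2/L$. For small $a$, the eigenvalue of $\Psi$ near one is $1-a^2/(\alpha L)+\mathcal O(a^3)$ in the first row and $1-ac/L+\mathcal O(a^2)$ in the others. This gives (M4).

**Remark 1.** The form (2) allows momentum, any number of local gradient or proximal steps, and step-sizes chosen from the local curvature. Periodicity allows several gossip steps per gradient step, each with a fresh matrix. The class does not contain methods that store a variable for each neighbor, keep undamped accumulators besides the tracker, or adapt their parameters online. $\square$

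### C. A distributed algorithm with variable sample-sizes

Suppose each $f_i$ is $\mu$-strongly convex for a known $\mu>0$, and put $\kappa=L/\mu$. The following algorithm has the structure of NIDS, with the gain lowered from $1/\alpha$ to $\mu/2$.

> **Algorithm 1.** Set $\gamma=\mu/2$. Agent $i$ chooses any $\alpha_i\in(0,\frac1{2L_i}]$ and any $x_i(0)$, and sets $z_i(0)=0$. For $k\ge0$,
> $$\begin{aligned}w_i(k)&=x_i(k)-\alpha_i\big(\tilde g_i(k)-z_i(k)\big),\\ x_i(k+1)&=\textstyle\sum_ja_{ij}(k)w_j(k),\\ z_i(k+1)&=z_i(k)+\gamma\big(x_i(k+1)-w_i(k)\big).\end{aligned}$$

Each iteration uses one gradient estimate and one transmitted vector. No parameter depends on the network or its size.

## III. Almost Sure Divergence for Convex Functions

### A. Preliminary lemmas

In this section the agents start at $x_i(0)=b_i$. Let $e_i(k)$ be the difference between $s_i(k)$ and rest at $x^*$. All agents at rest at $x^*$ send the same message. Hence the errors satisfy (2) without offsets, with
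$$e_i(0)=r_{h_i}(0)(b_i-x^*),\qquad x_i(k)-x^*=C_{h_i}(k)e_i(k).$$
Property (M1) gives $\Phi_hr_h=r_h^+$, $E_hr_h=\omega$ and $C_hr_h=1$. By (M2) and (M3), there is $\lambda_h<1$ with
$$\Phi_h(k,l)=r_h(k)\ell_h(l)/h+\mathcal O(\lambda_h^{k-l}). \tag{3}$$
The response of an isolated agent's message to an earlier input is therefore
$$P_h(k,l):=E_h(k)\Phi_h(k,l+1)G_h(l)=\omega(k)\phi(l)/h+\mathcal O(\lambda_h^{k-l}). \tag{4}$$

The first lemma says that an agent cannot follow a neighbor without changing its tracker.

**Lemma 1.** Take $a$ from (M4). Let $e(0)=0$ and $e^+=\Phi_Le+G_Lv$, where $v=a(\omega-E_Le)$. Then $\sum_{k\ge0}\phi(k)v(k)=L$.

*Proof.* The sequence $r_L(k)$ solves the same recursion, so $e(k)-r_L(k)\to0$ by (M4). By (M2), $\sum_{l<k}\phi(l)v(l)=\ell_L(k)e(k)\to L$. $\square$

**Lemma 2.** Let $p$ be a polynomial of degree at most one in each of $J$ independent random variables, all uniform on $[0,\frac12]$. If $\beta\neq0$ is any coefficient of $p$, then $\mathbb E|p|^{-1/2}\le4^J|\beta|^{-1/2}$.

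*Proof.* See Appendix A.1. $\square$

Put $\delta(k)=\max_i|x_i(k)-x^*|$. We say that the method *diverges* if
$$\liminf_{k\to\infty}k^{-1}\ln\delta(k)>0\quad\text{almost surely}.$$
We say that it has *heavy tails* if there are $c_0>0$ and $\vartheta<\infty$ such that
$$\mathbb P\Big(\sup_k\delta(k)\ge u\Big)\ge c_0u^{-\vartheta}\ \ (u\ge1),\qquad \limsup_{k\to\infty}k^{-1}\ln\mathbb E\,\delta(k)^q>0\ \ (q>\vartheta).$$

A *pattern* is a finite sequence of weight matrices, each having positive probability. Start each agent at rest at $x^*+\xi_i$, apply the pattern, and then switch off all links. By (3), agent $i$ settles at $x^*+(B\xi)_i$ for some matrix $B$, which we call the *rest map* of the pattern.

**Lemma 3.** Suppose $\mathbb P(A(k)=I)>0$ and some product of rest maps has spectral radius greater than one. Then the method has heavy tails for some $b_1,\dots,b_n$.

*Proof.* See Appendix A.2. $\square$

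### B. Almost sure divergence

**Theorem 1.** Consider a fixed-parameter method for $H$ with period $\tau$ and gain $c$.

(i) If $c=0$, the method diverges on an undirected i.i.d. network supported on a star, for costs with $h_i=L$ for all $i$.

(ii) If $c>2\cdot16^\tau\mu$ for some $\mu\in H$, the method diverges on an undirected i.i.d. network of two agents with curvatures $\mu$ and $L$.

Consequently, every fixed-parameter method for $(0,L]$ diverges on some undirected i.i.d. network, for a problem that satisfies Assumptions 1–3 and has an $\frac L2$-strongly convex global cost.

*Proof.* See Appendices A.3 and A.4. $\square$

**Corollary 1.** For every $\alpha\in(0,2/L)$ and every sample-size schedule, the algorithm of [1] with step-size $\alpha$ diverges on some undirected i.i.d. network with costs $\frac L2(x-b_i)^2$.

The size of this network depends on $\alpha$. If $\alpha<1/(2L)$, the *expected* iterates in Corollary 1 converge to $x^*$. Indeed, an eigenvalue $1-a\in[0,1)$ of $\mathbb EA(k)$ contributes the characteristic polynomial $(z-1+a)^2+\alpha L(z-1)$, whose roots lie inside the unit circle. The divergence is caused entirely by the fluctuations of the network.

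**Remark 2.** Theorem 1 is robust in three ways.

(a) Letting the coefficients depend on the self-weight $a_{ii}(k)$ does not help, provided the method at self-weight $\frac12$ satisfies Definition 1. This covers agents that pause when isolated. Duplicate the counterexample and join each agent to its copy with weight $a_{ii}(k)-\frac12$. Copies have equal states, so the new links have no effect, and all self-weights become $\frac12$.

(b) Suppose the initial state is affine in $x_i(0)$. For almost every realization of the network, the initial points with bounded estimates lie in a proper affine subspace. By Fubini's theorem, almost every initial point gives almost surely unbounded estimates.

(c) For $\tau=1$, properties (M2) and (M4) can be replaced by the requirement that the estimates converge to $x^*$ on all fixed undirected two-agent networks. This is shown in Appendix A.5. $\square$

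### C. Heavy tails

We now fix the network first and allow the method to be tuned to it.

**Assumption 4.** There are three agents, labeled $0,1,2$, and weights $a_1,a_2>0$ such that each of the following has positive probability: no link is active; only the link $\{0,1\}$ is active, with weight $a_1$; only the link $\{0,2\}$ is active, with weight $a_2$.

This holds on any connected graph with $n\ge3$ whose links fail independently with probabilities in $(0,1)$, for instance with Metropolis weights.

**Theorem 2.** Let Assumptions 1 and 4 hold. Consider a fixed-parameter method for $(0,L]$ whose matrices $\Phi_h,G_h,E_h$ have limits as $h\downarrow0$. For every sufficiently small $h>0$, the method has heavy tails for some costs (1) in which agents $1$ and $2$ have curvature $h$ and all others have curvature $L$. The global cost is $\frac L3$-strongly convex.

*Proof.* See Appendix A.6. $\square$

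**Remark 3.** Theorem 2 applies to the step-sizes for which [1] proves geometric decay of the first moment. That result therefore cannot be extended to all moments. Suppose the gradients carry additive zero-mean noise independent of the network. Conditioning on the network recovers the noise-free iterates as means, so by Jensen's inequality high moments grow under every sample-size schedule. $\square$

## IV. Rate Analysis for Strongly Convex Functions

### A. Linear convergence rate

**Theorem 3.** Let Assumptions 1–3 hold and let each $f_i$ be $\mu$-strongly convex. Put
$$\sigma=\min\Big\{\frac{\mu\min_i\alpha_i}{16},\ \frac{1-\rho^2}{24\kappa}\Big\}.$$
There is a function $V(k)\ge\frac\mu4\sum_i\|x_i(k)-x^*\|^2$ of the state of Algorithm 1 such that
$$\mathbb E\,V(k+1)\le(1-\sigma)\,\mathbb E\,V(k)+\frac{\mu\nu^2}{2N(k)}\sum_i\alpha_i^2 . \tag{5}$$
With exact gradients, $V(k+1)\le V(k)$ for every sequence of doubly stochastic matrices.

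*Proof.* See Appendix B.1. $\square$

The last statement excludes heavy tails caused by the network. Symmetry of $A(k)$ is not needed.

**Corollary 2.** In the setting of Theorem 3:

(i) If $\sum_k1/N(k)<\infty$, all estimates converge to $x^*$ almost surely.

(ii) If $N(k)=\lceil q^{-k}\rceil$ with $q\in(0,1)$ and $q\ne1-\sigma$, the mean squared error is $\mathcal O(\max\{q,1-\sigma\}^k)$. If $q>1-\sigma$, root mean squared error $\epsilon$ is reached with $\mathcal O(\epsilon^{-2})$ samples per agent.

(iii) If $\alpha_i=1/(2L_i)$, then $\sigma\ge(1-\rho)/(32\kappa)$. With exact gradients, or with $q<1-\sigma$ in (ii), the iteration complexity is $\mathcal O(\frac\kappa{1-\rho}\ln\frac1\epsilon)$.

*Proof.* In (i), summing (5) gives $\sum_k\mathbb EV(k)<\infty$. The other claims follow by iterating (5) and summing the geometric series of sample sizes. $\square$

### B. Complexity lower bound

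**Theorem 4.** Suppose a fixed-parameter method for $[\mu,L]$ does not diverge on any undirected i.i.d. network, for any costs (1) with curvatures in $[\mu,L]$. Let $\rho$ be sufficiently close to one. On the fixed two-agent network with spectral gap $1-\rho$, with $h_1=h_2=L$ and $b_1\ne b_2$,
$$\liminf_{k\to\infty}\delta(k)^{1/k}\ge1-3\cdot16^\tau\,\frac{1-\rho}{\kappa}.$$

*Proof.* See Appendix B.2. $\square$

**Remark 4.** Within the class, a network-independent method for curvatures in $(\mu,L]$ thus exists exactly when $\mu>0$. For each fixed period, the optimal complexity as $\rho\to1$ is $\Theta(\frac\kappa{1-\rho}\ln\frac1\epsilon)$. Momentum and additional local steps cannot improve it. For comparison, a method tuned to a known gap attains $\mathcal O(\frac{\sqrt\kappa}{1-\rho}\ln\frac1\epsilon)$ on switching graphs [9]. $\square$

## V. An Example in Distributed Parameter Estimation

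Two sensors fit a scalar regression coefficient by least squares. Their costs have the form (1), where $h_i$ is the second moment of the regressor. Their link has weight $\frac12$ and fails with a probability in $(0,1)$. They run gradient tracking with any step-size $0<\alpha<2/L$.

Start them at rest at points whose difference is $\Delta=x_1-x_2$, and let the link work twice. The first exchange gives $y_1=-h_1\Delta/2$ and $y_2=h_2\Delta/2$. The second transfers $(h_1+h_2)\Delta/4$ from the first tracker to the second. During a long outage, the difference then settles at
$$\Delta-\frac{h_1+h_2}4\Big(\frac1{h_1}+\frac1{h_2}\Big)\Delta=-\frac{(h_1-h_2)^2}{4h_1h_2}\,\Delta .$$
The multiplier does not depend on $\alpha$. By Lemma 3, the error has heavy tails at every such step-size, for suitable $b_1,b_2$, as soon as $h_2/h_1>3+2\sqrt2\approx5.83$. A smaller step-size only lengthens the outage needed for amplification.

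## VI. Conclusions

We characterized when linear methods with fixed parameters can be tuned without knowledge of a random network. Convexity of the local costs and strong convexity of their average do not suffice. A lower bound on each local curvature does suffice, and the optimal complexity is then proportional to $\kappa/(1-\rho)$. It remains open whether the negative results extend to linear methods with several undamped accumulators, which (M3) excludes.

## Appendix A. Proofs of Section III

### A.1. Proof of Lemma 2

Let $U$ be uniform on $[0,\frac12]$. Then
$$\mathbb E|p_0+p_1U|^{-1/2}\le2|p_1|^{-1/2}\int_{-1/4}^{1/4}|u|^{-1/2}du=4|p_1|^{-1/2}.$$
If $|p_0|\ge|p_1|$, we also have $|p_0+p_1U|\ge|p_0|/2$. So the expectation is always at most $4\max\{|p_0|,|p_1|\}^{-1/2}$.

In general, write $p=p_0+p_1U$, where $U$ is the last variable. The number $\beta$ is a coefficient of $p_0$ or of $p_1$. Integrate over $U$ and use induction on $J$. $\square$

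### A.2. Proof of Lemma 3

Let $B$ be the product, and let $B\xi=\Lambda\xi$ with $|\Lambda|>1$ and $\xi\ne0$. Conservation of the trackers gives $\sum_ih_i(B\xi)_i=\sum_ih_i\xi_i$. Hence $\sum_ih_i\xi_i=0$.

Extend each pattern by identity matrices to length $T$, a multiple of $\tau$. Let $M_T$ be the error transition matrix of their concatenation. By (3), $M_T$ tends to a limit $M_\infty$. The vector $e=(r_{h_i}(0)\xi_i)_i$ satisfies $M_\infty e=\Lambda e$.

Choose $i$ with $\xi_i\ne0$, and let $C$ be the row vector that reads the estimate of agent $i$. On a small circle around $\Lambda$, lying outside the closed unit disc,
$$\frac1{2\pi\mathrm i}\oint C(zI-M_T)^{-1}e\,dz\longrightarrow\xi_i\ne0 .$$
Thus, for a fixed large $T$, the integrand has a pole $\Lambda_0$ with $|\Lambda_0|>1$. The same holds with $\xi$ replaced by its real part or by its imaginary part. Take that real vector as $b$. Then $x^*=0$, and the corresponding vector $e$ is the initial error.

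The minimal recurrence of $y_j=CM_T^je$ has some order $D$ and has $\Lambda_0$ as a characteristic root. Dividing its polynomial by $z-\Lambda_0$ shows that a fixed linear combination of $y_j,\dots,y_{j+D-1}$ is a nonzero multiple of $\Lambda_0^j$. Therefore
$$\max_{j\le l<j+D}|y_l|\ge c_1|\Lambda_0|^j\quad\text{for some }c_1>0.$$
The network begins with $j+D$ copies of the concatenation with probability $p_*^{\,j+D}$, where $p_*>0$. Both conclusions follow with $\vartheta=\ln(1/p_*)/\ln|\Lambda_0|$. $\square$

### A.3. Proof of Theorem 1(i)

We estimate the logarithmic drift of a slow variable, in the manner of Khasminskii [17]. The subscript $L$ and most time arguments are omitted.

*The network.* There is a hub, labeled $0$, and there are $K\ge6$ groups of $m$ agents each. Put $\varepsilon=1/m$ and take $a$ from (M4). At time $k$, a group $g(k)$ is drawn uniformly and independently. Each of its members is joined to the hub with weight $a\varepsilon$, and no other link is active. This network is undirected.

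Let $b_0=0$. Give all members of group $g$ the same value $b_g$, where $\sum_gb_g=0$ and the $b_g$ are not all zero. Then $x^*=0$, and the members of a group share one error $e_g$. The inputs are
$$v_0=a(w_{g(k)}-w_0),\qquad v_g=\varepsilon a\,1_{\{g=g(k)\}}(w_0-w_g).$$

*Slow and fast variables.* Put $\varphi=\phi/L$ and $\xi_i=\ell e_i/L$. Define $U_g$ and $Z\in\mathbb R^K$ by
$$e_g=r\xi_g+\varepsilon U_g,\qquad Z_g=\xi_g+\varepsilon\xi_0/K .$$
Then $\ell U_g=0$, and conservation of the trackers gives $\sum_gZ_g=0$. Also,
$$w_g=\omega Z_g+\varepsilon(EU_g-\omega\xi_0/K).$$
Let $\tilde G=G-r^+\varphi$, so that $\ell^+\tilde G=0$. Since $c=0$, we have $\varphi\omega=0$, and the dynamics are exactly
$$\begin{aligned}
Z^+&=Z+\varepsilon a\,\varphi E\big(e_0-\varepsilon U_{g(k)}\big)\,\big(\mathbf e_{g(k)}-\mathbf 1/K\big),\\
e_0^+&=\Psi e_0+aGw_{g(k)},\\
U_g^+&=\Phi U_g+a\,1_{\{g=g(k)\}}\tilde G(Ee_0-w_g).
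\end{aligned}\tag{6}$$
Write $Y=(e_0,U_1,\dots,U_K)$. Initially $Y=0$ and $Z\neq0$. For a unit vector $\theta$ with $\mathbf 1^T\theta=0$, define
$$Q_k(\theta,Y)=\frac12\Big(1-\frac3K\Big)(a\varphi Ee_0)^2-\frac aK\sum_g\theta_g\,\varphi EU_g .$$
We will see that $\varepsilon^2Q_k$ is the drift of $\ln\|Z\|$ to leading order.

*The frozen system.* Set $\varepsilon=0$ in (6), so that $Z\equiv\theta$ and $w_g=\omega\theta_g$. The recursion for $Y$ is triangular. Its diagonal blocks are deterministic and exponentially stable, by (M4) and by (3) on $\ker\ell$. Hence there are $M\ge1$ and $\lambda<1$, depending on $K$, such that
$$\|Y(k)\|\le\tfrac M4\big(\lambda^k\|Y(0)\|+1\big) \tag{7}$$
for every sequence $g(\cdot)$.

Fix any $Y(0)$ with $\|Y(0)\|\le M$. Below, $C_1$ and $C_2$ depend only on the method, while $C_K$ may also depend on $K$.

Put $t(k,j)=a^2\varphi(k)E(k)\Psi(k,j+1)G(j)\omega(j)$. Up to a deterministic term,
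$$a\varphi Ee_0(k)=\sum_{j<k}t(k,j)\,\theta_{g(j)}.$$
The variables $\theta_{g(j)}$ are independent, with mean zero and variance $1/K$. In Lemma 1 we have $\varphi(k)v(k)=-\sum_{j<k}t(k,j)$, so some $t_*=t(k_*,j_*)$ is nonzero. By periodicity,
$$\mathbb E\big(a\varphi Ee_0(k)\big)^2\ge t_*^2/K\qquad\text{for }k=k_*,\,k_*+\tau,\,k_*+2\tau,\dots \tag{8}$$

Next, $\mathbb Ee_0(k)$ decays exponentially. Since $g(k)$ is independent of $e_0(k)$,
$$\mathbb EU_g^+=\Phi\,\mathbb EU_g+\tfrac aK\tilde G\big(E\,\mathbb Ee_0-\omega\theta_g\big).$$
Increasing $\lambda<1$ if necessary, we obtain $\|\mathbb EU_g(k)\|\le C_1|\theta_g|/K+C_K\lambda^k$. Together with (8), this gives
$$\sum_{k<T}\mathbb E\,Q_k(\theta,Y(k))\ge T\Big(\frac{t_*^2}{4\tau K}-\frac{C_2}{K^2}\Big)-C_K . \tag{9}$$
Fix $K$ so that the bracket is positive. Then fix a multiple $T$ of $\tau$ so that the right side of (9) is at least one and $\lambda^TM\le1$. By (7), the frozen system satisfies $\|Y(T)\|\le M/2$.

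*The true system.* Consider a block of $T$ steps that starts with $\|Y\|\le M\|Z\|$. By linearity we may assume $\|Z\|=1$ at its start. The coefficients of (6) are polynomials in $\varepsilon$. Throughout the block, $(Z,Y)$ is therefore within $\mathcal O(\varepsilon)$ of the frozen trajectory, uniformly over the starting state and over $g(\cdot)$. For small $\varepsilon$, the block ends with $Z\ne0$ and $\|Y\|\le M\|Z\|$. By induction, every block starts in this way.

At a step of the block, put $\theta=Z/\|Z\|$, $g=g(k)$ and $u=\varepsilon a\varphi E(e_0-\varepsilon U_g)/\|Z\|$. By (6),
$$\ln\frac{\|Z^+\|}{\|Z\|}=\frac12\ln\Big(1+2u\theta_g+u^2\big(1-\tfrac1K\big)\Big)=u\theta_g+\frac{u^2}2\Big(1-\frac1K-2\theta_g^2\Big)+\mathcal O(\varepsilon^3).$$
Average over $g$. The term of order $\varepsilon$ vanishes exactly, because $\sum_g\theta_g=0$. What remains is
$$\varepsilon^2Q_k(\theta,Y/\|Z\|)+\mathcal O(\varepsilon^3).$$
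Replacing the arguments of $Q_k$ by their frozen values costs another $\mathcal O(\varepsilon^3)$.

By (9), for $m$ large, the increment of $\ln\|Z\|$ over each block has conditional mean at least $\varepsilon^2/2$. The increments are bounded, so the strong law for martingale differences gives
$$\liminf_kk^{-1}\ln\|Z(k)\|\ge\varepsilon^2/(2T)\quad\text{almost surely}.$$
Finally, $x_g=Ce_g=Z_g+\mathcal O(\varepsilon\|Z\|)$, so the estimates diverge. $\square$

### A.4. Proof of Theorem 1(ii)

Let $h_1=\mu$, $h_2=L$ and $b_1-b_2=1$. At each time the link is active with probability $p$, independently. When active, its weight $a(k)$ is uniform on $[0,\frac12]$. We bound the growth rate through a single polynomial coefficient, a device related to Herman's subharmonicity argument [18].

Condition on the active times. Then $x_1(k)-x^*$ is a polynomial of degree at most one in each active weight. By (2) and (4), the coefficient of $a(t_1)\cdots a(t_J)$, for active times $t_1<\dots<t_J<k$, is
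$$\pm\,C_\mu(k)\Phi_\mu(k,t_J+1)G_\mu(t_J)\;P(t_J,t_{J-1})\cdots P(t_2,t_1)\,\omega(t_1), \tag{10}$$
where $P=P_\mu+P_L$.

Choose a phase $k_0$ with $|\phi(k_0)\omega(k_0)|=c$, and write $\phi,\omega$ for these vectors. Put $\varpi=\phi/\mu+\phi/L$. Choose a closed ball $\mathcal B$ around $\omega$ on which
$$|\varpi u|\ge c/(2\mu),\qquad|\phi u|\ge c/2 .$$
For $t\equiv t'\equiv k_0\pmod\tau$, equation (4) gives $P(t,t')\to\omega\varpi$ as $t-t'\to\infty$. So there is $T$ such that $P(t,t')u\in(\varpi u)\,\mathcal B$ whenever $u\in\mathcal B$ and $t-t'\ge T$. By (3), we may enlarge $T$ so that the leading row vector in (10) has modulus at least $c/(4\mu)$ on $\mathcal B$ whenever $k-t_J\ge T$. The number $T$ does not depend on $p$.

Select the active times $t\le k-T$ with $t\equiv k_0\pmod\tau$ that have no active time among the preceding $T$ steps. Let $J(k)$ be their number, and let $J'(k)$ count all active times before $k$. Almost surely,
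$$J(k)/k\to p(1-p)^T/\tau,\qquad J'(k)/k\to p .$$
Once $J(k)\ge1$, the coefficient (10) of the selected times has modulus at least $\beta_k=\frac12(c/2\mu)^{J(k)}$. Lemma 2 and Markov's inequality give, conditionally on the active times,
$$\mathbb P\big(|x_1(k)-x^*|\le k^{-4}16^{-J'(k)}\beta_k\big)\le k^{-2}.$$
By the Borel–Cantelli lemma, almost surely
$$\liminf_k\frac{\ln|x_1(k)-x^*|}{k}\ge p\Big[\frac{(1-p)^T}\tau\ln\frac c{2\mu}-\ln16\Big].$$
This is positive for small $p$, because $c/(2\mu)>16^\tau$.

If $H=(0,L]$, one of (i) and (ii) always applies. In both cases $F''\ge L/2$. $\square$

### A.5. Proof of Remark 2(c)

Let $\tau=1$. By (M3), $\Phi_h$ has a left eigenvector $\ell_h$ for the eigenvalue one with $\ell_hr_h=h$. Put $\phi_h=\ell_hG_h$ and $c_h=\phi_h\omega$.

Join two agents by a fixed link of small weight $a$. The transition matrix has a two-dimensional invariant subspace belonging to its eigenvalues near one, and the two estimation errors are coordinates on it. By first-order perturbation theory, it acts there as $I+aW+\mathcal O(a^2)$, where
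$$W\xi=(\xi_2-\xi_1)\,\big(c_{h_1}/h_1,\ -c_{h_2}/h_2\big)^T .$$
One eigenvalue is exactly one, by (M1).

The initial error with $\xi=(h_2,-h_1)^T$ must decay. Its projection onto the subspace is therefore an eigenvector for the other eigenvalue, which has modulus below one. Taking $h_1=h_2=L$ gives (M4). Letting $a\to0$ shows that $(h_2,-h_1)^T$ is an eigenvector of $W$, which forces $c_{h_1}=c_{h_2}$. Put $c=|c_h|$.

Appendix A.3 involves only one curvature and is unchanged. In Appendix A.4, use $\varpi=\phi_\mu/\mu+\phi_L/L$, and use $\phi_\mu$ for the leading row vector. $\square$

### A.6. Proof of Theorem 2

A *word* is a sequence $(t_0,i_0),\dots,(t_J,i_J)$ with $0\le t_0<\dots<t_J$ and $i_j\in\{1,2\}$. Its pattern activates only the link $\{0,i_j\}$ at time $t_j$, and no link at other times. Put
$$R_{jl}=P_L(t_j,t_l)+1_{\{i_j=i_l\}}P_h(t_j,t_l).$$
The *value* of the word is $\phi(t_J)R_{J,J-1}\cdots R_{1,0}\,\omega(t_0)$. By hypothesis it has a limit as $h\downarrow0$.

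*Some word has a nonzero limiting value.* In Lemma 1,
$$v(k)=a\omega(k)-a\sum_{l<k}P_L(k,l)v(l).$$
Expanding this recursion expresses $\phi(k)v(k)$ as a linear combination of values of words with alternating labels. These values do not depend on $h$, and by Lemma 1 they cannot all vanish. Fix a shortest word with nonzero limiting value.

*Its rest map is large.* Start agent $i$ at rest at $x^*+\xi_i$, and let $d_j=w_0(t_j)-w_{i_j}(t_j)$. At time $t_j$, agent $i_j$ receives $a_{i_j}d_j$ and agent $0$ receives $-a_{i_j}d_j$. Thus
$$d_j=\omega(t_j)(\xi_0-\xi_{i_j})-\sum_{l<j}a_{i_l}R_{jl}d_l .$$
The tracker of agent $i_j$ changes by $a_{i_j}\phi(t_j)d_j$. Expanding the recursion writes this change as a sum over the subwords that end at $j$. Each term is the product of the value of the subword, a signed product of weights, and $\xi_0-\xi_i$, where $i$ is the first label of the subword.

By minimality, every proper subword has limiting value zero. Agents $1$ and $2$ settle at errors equal to their tracker errors divided by $h$, and the other agents' errors stay bounded as $h\downarrow0$. The rest map $B$ therefore satisfies
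$$hB\to\beta\,\mathbf e_{i_J}(\mathbf e_0-\mathbf e_{i_0})^T\quad\text{for some }\beta\ne0 .$$

If $i_J=i_0$, this limit has nonzero trace, so the spectral radius of $B$ tends to infinity.

If $i_J\ne i_0$, exchange the labels $1$ and $2$. This preserves the values of the word and of all its subwords. The new rest map $B'$ satisfies $hB'\to\beta'\mathbf e_{i_0}(\mathbf e_0-\mathbf e_{i_J})^T$ with $\beta'\ne0$. Then $\operatorname{tr}(h^2B'B)\to\beta\beta'\ne0$, so the spectral radius of $B'B$ tends to infinity.

In both cases Lemma 3 applies for all small $h$. Finally, $F''\ge(n-2)L/n\ge L/3$. $\square$

## Appendix B. Proofs of Section IV

### B.1. Proof of Theorem 3

We split a quadratic off each cost, as in dual-free methods [19]. Let $\psi_i=f_i-\frac\gamma2\|\cdot\|^2$. This function is $\gamma$-strongly convex and $L_i$-smooth. Denote its conjugate by $\psi_i^*$, and put
$$D_i(x,p)=\psi_i(x)-\psi_i(p)-\langle\nabla\psi_i(p),x-p\rangle .$$
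Define $u_i=z_i-\gamma x_i$, $p_i=\nabla\psi_i^*(u_i)$, and
$$V=\sum_iV_i,\qquad V_i=D_i(x^*,p_i)+\tfrac\gamma2\|x_i-x^*\|^2 .$$
Let $y_i=\nabla f_i(x_i)-z_i=\nabla\psi_i(x_i)-\nabla\psi_i(p_i)$ and $S_i=\langle x_i-p_i,y_i\rangle$. Convexity and cocoercivity give
$$S_i\ge D_i(x_i,p_i),\qquad \alpha_i^2\|y_i\|^2\le\alpha_i^2L_iS_i\le\tfrac12\alpha_iS_i . \tag{11}$$

*The local step.* Put $\tilde y_i=\tilde g_i-z_i$. Then $w_i=x_i-\alpha_i\tilde y_i$ and $u_i^+=u_i+\gamma\alpha_i\tilde y_i$. In particular, communication does not affect $u_i^+$.

As a function of $u_i$, the quantity $D_i(x^*,p_i)=\psi_i(x^*)+\psi_i^*(u_i)-\langle u_i,x^*\rangle$ is $\frac1\gamma$-smooth with gradient $p_i-x^*$. Hence
$$D_i(x^*,p_i^+)+\tfrac\gamma2\|w_i-x^*\|^2\le V_i-\gamma\alpha_i\langle x_i-p_i,\tilde y_i\rangle+\gamma\alpha_i^2\|\tilde y_i\|^2 . \tag{12}$$
By (11), the conditional mean of the right side is at most
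$$V_i-\tfrac\gamma2\alpha_iS_i+\gamma\alpha_i^2\nu^2/N(k).$$

*The communication step.* A doubly stochastic matrix does not increase $\sum_i\|w_i-x^*\|^2$. With (11) and (12), this proves the pathwise statement for exact gradients.

Let $w_\perp$ denote the stacked deviations of the $w_i$ from their average. By Assumption 1, communication reduces $\sum_i\|w_i-x^*\|^2$ in mean by at least $(1-\rho^2)\|w_\perp\|^2$. Write $\mathbb E_k$ for expectation given the state at time $k$. Jensen's inequality and (11) give
$$\mathbb E_k\|w_\perp\|^2\ge\tfrac12\|x_\perp\|^2-\sum_i\alpha_i^2\|y_i\|^2\ge\tfrac12\|x_\perp\|^2-\tfrac12\sum_i\alpha_iS_i .$$
Combining these estimates,
$$\mathbb E_kV^+\le V-\frac\gamma4\sum_i\alpha_iS_i-\frac{\gamma(1-\rho^2)}4\|x_\perp\|^2+\frac{\gamma\nu^2}{N(k)}\sum_i\alpha_i^2 . \tag{13}$$

*The decrease controls $V$.* Let $u_i^*=\nabla\psi_i(x^*)$, and let $\hat x$ stack the vectors $x_i-x^*$. The blocks of $u-u^*+\gamma\hat x$ are $z_i-\nabla f_i(x^*)$, and they sum to zero. Therefore
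$$\langle u-u^*,\hat x\rangle+\gamma\|\hat x\|^2=\langle u-u^*,x_\perp\rangle+\gamma\|x_\perp\|^2 . \tag{14}$$
The three-point identity and (11) give
$$\langle u_i-u_i^*,x_i-x^*\rangle=D_i(x_i,x^*)+D_i(x^*,p_i)-D_i(x_i,p_i)\ge D_i(x^*,p_i)-S_i .$$
Smoothness gives $\|u_i-u_i^*\|^2\le2LD_i(x^*,p_i)$, so
$$\langle u-u^*,x_\perp\rangle\le\tfrac12\sum_iD_i(x^*,p_i)+L\|x_\perp\|^2 .$$
Substituting both bounds in (14) and using $\gamma\le L/2$ yields
$$V\le2\sum_iS_i+3L\|x_\perp\|^2 .$$
Together with (13), this proves (5). $\square$

### B.2. Proof of Theorem 4

Theorem 1(ii) forces $c\le2\cdot16^\tau\mu$. On the fixed network with link weight $(1-\rho)/2$, the difference $e_1-e_2$ evolves by the matrices $\Phi_L(k)-(1-\rho)G_L(k)E_L(k)$. By (M2), (M3) and perturbation of a simple eigenvalue, their product over one period has the dominant eigenvalue
$$\Lambda=1-\frac{1-\rho}L\sum_{k=0}^{\tau-1}\phi(k)\omega(k)+\mathcal O\big((1-\rho)^2\big).$$
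As $\rho\to1$, its right and left eigenvectors tend to $r_L(0)$ and $\ell_L(0)$. The initial difference $r_L(0)(b_1-b_2)$ therefore excites this mode. Since $C_Lr_L=1$, the mode appears in the estimates at every phase. It follows that
$$\liminf_k\delta(k)^{1/k}\ge\Lambda^{1/\tau}\ge1-2\cdot16^\tau\,\frac{1-\rho}\kappa-\mathcal O\big((1-\rho)^2\big),$$
which gives the claim for $\rho$ close to one. $\square$
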